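# Overshoot at edges and the limits of Bayesian smoothing of photon-limited images

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the translation invariant Chinese restaurant process smoother of White and Ghosal in the continuum form of Baddeley's delta metric, as the exposure $n$ and the number of pixels $N$ grow together. The true intensity is bounded away from 0 and $\infty$, and somewhere it jumps across a smooth arc between two constant levels inside the grey scale. Suppose that $n^{1/4}\le N\le n^2$ and that the smoothing parameters either maximize the marginal likelihood or exceed a fixed negative power of $n$. We show that the error is then of no smaller order than that of the unsmoothed counts. In the photon-limited range $n\le N\le n^2$ the smoother is therefore inconsistent. In that range, no parameters that are non-increasing from coarse to fine scales can improve on the rate $(\log n/n)^{3/8}$, or on $(\log n/n)^{1/3}$ when the arc is parallel to an axis. The cube root rate is attained for a bright band when the exponent of the metric is below 2. A simple estimator attains $(\log n/n)^{1/2}$ for the same image.

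*Keywords*: Baddeley's delta metric; Chinese restaurant process; Cycle spinning; Inconsistency; Lower bounds

## 1. Introduction

Multiscale methods smooth an array of photon counts by estimating how the intensity of each square is divided between its children (Kolaczyk, 1999). White and Ghosal (2011) used a Chinese restaurant process (CRP) to let the children share their intensities, and they averaged the posterior mean over shifts of the grid. They proved that the pattern of ties is recovered when the exposure increases and the number of pixels is fixed. In their simulations the method had a smaller error than platelets in the grey scale delta metric of Wilson *et al.* (1997).

With a fixed number of pixels, every pixel eventually receives many photons, so that theory does not describe photon-limited images. We ask how small the delta error can be when the resolution increases with the exposure.

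The obstacle is a single edge. Most squares that meet an edge cannot be tied completely, so some of their noise passes into the estimate. Somewhere along the edge this noise is unusually large, and it creates a spot that is brighter than the object. The delta metric is built from distance functions, and one such spot alters these functions on a set of fixed size. Cycle spinning was introduced to suppress artefacts near discontinuities (Coifman and Donoho, 1995), but we prove that it does not remove this one. Much heavier smoothing can offset the spot, at the cost of blurring the edge. The balance between the two effects limits what tuning can achieve.

The closest earlier results concern integrated losses. Korostelev and Tsybakov (1993) developed minimax theory for images with edges, and Kolaczyk and Nowak (2004) bounded the Hellinger risk of multiscale likelihood methods. Arias-Castro and Donoho (2009) and Maleki *et al.* (2012) proved lower bounds on the mean-squared error of optimally tuned median filters and non-local means. Our question is modelled on theirs. Residual noise beside edges has been observed for non-local means (Deledalle *et al.*, 2012), and Haltmeier and Munk (2014) studied the extremes of cycle-spun noise coefficients. The sensitivity of the delta metric to small features reflects its topological equivalence to the Hausdorff metric, shown for binary images by Baddeley (1992). We know of no earlier rates for the CRP smoother in the grey scale metric.

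Section 2 describes the smoother and the metric. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 contains concluding remarks, and Appendix A proves the main estimate of the overshoot.

## 2. Model and methodology

### 2.1. Multiscale model

Photons form a Poisson process on $I=[0,1)^2$ with intensity $nf$, where $f$ is fixed and bounded away from 0 and $\infty$. Write $X(R)$ for the count in a set $R$, $F(R)=\int_Rf$, and $\bar f(R)$ for the average of $f$ over $R$. We observe the counts in $N=4^L$ pixels of side $\delta=2^{-L}$, and $f_N$ denotes the image of pixel averages of $f$. Throughout, $N\le n^2$ and

$$\sigma=(\log n/n)^{1/2}.$$

Each of the $N$ circular shifts $\tau$ of the pixel grid gives a sequence of dyadic partitions. The cells of level $l$ are called squares. They have side $h_l=2^{-l}$, and $Q_l(x)$ is the one containing $x$. The average over all shifts is denoted by $E_\tau$. For a square $Q$ with children $Q^1,\dots,Q^4$, put

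$$\rho_i=\frac{F(Q^i)}{F(Q)},\qquad \bar\rho_i=\frac{X(Q^i)}{X(Q)},\qquad \tilde\rho_i=\frac{X(Q^i)+1}{X(Q)+4},$$

with $\bar\rho_i=\frac14$ if $X(Q)=0$.

A configuration $\mathcal C$ is a partition of the children into blocks, and $\mathcal C_0$ is the configuration with one block. Let $\Pi_{\mathcal C}$ be the orthogonal projection of $\mathbb R^4$ that averages within blocks. The log-likelihood ratio against $\mathcal C$ is

$$V_{\mathcal C}=\sum_iX(Q^i)\log\{\bar\rho_i/(\Pi_{\mathcal C}\bar\rho)_i\},\qquad 0\le V_{\mathcal C}\le V_{\mathcal C_0}\le X(Q)\log 4 .$$

A *tie smoother* estimates $\rho$ by

$$\hat\rho=\sum_{\mathcal C}w_{\mathcal C}\Pi_{\mathcal C}\tilde\rho, \tag{1}$$

where the probability weights $w_{\mathcal C}$ may depend in any way on the square, the shift and all the data. Start with the mass $X(I)/n$ and divide it recursively in the proportions $\hat\rho$. Let $\hat f^\tau_k$ be the resulting density, constant on the squares of level $k$. The final estimate is $\hat f=E_\tau\hat f_L^\tau$.

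Let $e_l(x)=\hat\rho_i/\rho_i-1$, evaluated at $Q_l(x)$ and its child $i$ that contains $x$. Then

$$\hat f_k^\tau(x)=\frac{X(I)}{nF(I)}\,\bar f\{Q_k(x)\}\prod_{l<k}\{1+e_l(x)\}. \tag{2}$$

We say that the weights at a square have *tolerance* $v$ if the configurations with $V_{\mathcal C}>v$ have total weight at most $n^{-5}$. The square is *tied* if $w_{\mathcal C_0}\ge1-n^{-5}$.

Below, $|\cdot|$ is the Euclidean norm and $n$ is sufficiently large. Positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $N$ or the weights.

### 2.2. Prior and posterior distributions

White and Ghosal (2011) retain the 12 configurations in which no block is a diagonal pair. Their prior probabilities are

$$P(\mathcal C\mid M)=\frac{k_{\mathcal C}M^{\#\mathcal C-1}}{(M+1)(M+2)(M+3)},$$

where $\#\mathcal C$ is the number of blocks and the $k_{\mathcal C}$ are positive constants. At level $l$ we write $M=\mu_lZ$ with $\mu_l\in[0,\infty]$. Here $Z=1$, or $Z$ is a gamma variable with mean 1 and shape 1 or 2, drawn independently for each square. This covers both versions of their method. Put $T_l=\max\{0,\log(1/\mu_l)\}$.

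Let $\pi_\mu(\mathcal C)$ be the prior probability after $Z$ has been integrated out. For $\mu\le1$ it equals $\mu^{\#\mathcal C-1}$ times a positive Lipschitz function of $\mu\in[0,1]$. Hence

$$\pi_\mu(\mathcal C)\asymp\mu^{\#\mathcal C-1},\qquad \pi_{\mu'}(\mathcal C)\ge(1-C\mu')\pi_\mu(\mathcal C),\qquad 0\le\mu\le\mu'\le1. \tag{3}$$

For $\mu\ge1$ the configuration without ties has probability at least $c$.

Given $\mathcal C$, the block probabilities have a Dirichlet prior whose parameters are the block sizes. The conditional posterior mean of $\rho$ is therefore $\Pi_{\mathcal C}\tilde\rho$. The *CRP smoother* is the tie smoother with $w_{\mathcal C}\propto\pi_{\mu_l}(\mathcal C)m_{\mathcal C}$, where $m_{\mathcal C}$ is the marginal probability of the four counts given their sum $X=X(Q)$.

If $\hat m$ is the unrestricted maximum of the multinomial likelihood, then

$$(X+1)^{-3}\exp(-V_{\mathcal C})\le m_{\mathcal C}/\hat m\le\exp(-V_{\mathcal C}). \tag{4}$$

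The upper bound holds because an average is at most a maximum. For the lower bound, the block counts $X_J$ have marginal probability

$$\binom{X+3}{3}^{-1}\prod_{J\in\mathcal C}\binom{X_J+\#J-1}{\#J-1}\ge(X+1)^{-3},$$

their maximized probability is at most 1, and the distribution within blocks has no free parameter.

*Lemma 1.* On an event $\Omega_n$ whose probability tends to 1, the following statements hold for every square $Q$, of level $l$ and side $h$. Those that involve children assume $l<L$.

(a) If $h\ge\sigma$, then $|X(Q)-nF(Q)|\le Cnh\sigma$. For every $h$, $|\bar\rho-\rho|+|\tilde\rho-\rho|\le C\sigma/h$.

(b) We have $V_{\mathcal C_0}\le Cn\max(h,\sigma)^2$ and $|\Pi_{\mathcal C}\rho-\rho|\le C\{\sigma+(V_{\mathcal C}/n)^{1/2}\}/h$. If $\Pi_{\mathcal C}\rho=\rho$, then $V_{\mathcal C}\le C\log n$.

(c) For a constant $C_1\ge1$, the CRP weights have tolerance $3T_l+C_1\log n$, and $Q$ is tied if $V_{\mathcal C_0}\le T_l-C_1\log n$.

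*Proof.* The bound on the counts follows from Bernstein's inequality and a union bound over at most $n^3$ squares.

If $h$ exceeds a large multiple of $\sigma$, all four counts are of order $nh^2$, and the rest of (a) follows. Bounding the Kullback–Leibler divergence below by Pinsker's inequality and above by the $\chi^2$-divergence gives $V_{\mathcal C}\asymp nh^2|\Pi_{\mathcal C}\bar\rho-\bar\rho|^2$, and hence (b). For smaller $h$ the bounds on vectors are trivial. Moreover $Q$ then lies in a square of side comparable with $\sigma$, so $V_{\mathcal C}\le X(Q)\log4\le C\log n$.

Finally, inequality (4) gives

$$w_{\mathcal C}\le Cn^3\,\frac{\pi_{\mu_l}(\mathcal C)}{\pi_{\mu_l}(\mathcal C')}\exp(V_{\mathcal C'}-V_{\mathcal C}) \tag{5}$$

for any $\mathcal C'$ of positive prior probability. The two parts of (c) follow by taking $\mathcal C'$ to be the configuration without ties and $\mathcal C_0$ respectively. $\square$

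In particular, on $\Omega_n$, tolerance $ns^2$ with $s\ge\sigma$ implies that

$$|e_l(x)|\le Cs/h_l. \tag{6}$$

### 2.3. Selection of smoothing parameters

By *marginal likelihood tuning* we mean that $(\mu_0,\dots,\mu_{L-1})$ maximizes the product of $\sum_{\mathcal C}\pi_{\mu_l}(\mathcal C)m_{\mathcal C}$ over the squares at which these parameters are used. The maximization may be done for each shift separately, or once for the distinct parent–child groups of all shifts. It may be unconstrained, or done jointly under the monotonicity constraint of White and Ghosal (2011),

$$\mu_0\ge\mu_1\ge\dots\ge\mu_{L-1}. \tag{7}$$

*Lemma 2.* On $\Omega_n$, marginal likelihood tuning gives tolerance $C\log n$ at every square.

*Proof.* If $\mu_l>n^{-13}$, use lemma 1, part (c). If $V_{\mathcal C_0}\le13\log n$, any weights have tolerance $13\log n$.

Suppose that neither holds at some square. Replace every $\mu_j$ by $\max(\mu_j,n^{-3})$, which preserves constraint (7). By expressions (3) and (4), the factor for that square rises from at most $Cn^{-13}\hat m$ to at least $cn^{-12}\hat m$. There are at most $n^3$ other factors, and each is multiplied by at least $1-Cn^{-3}$. The product therefore increases, which is a contradiction. $\square$

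### 2.4. Baddeley's delta metric

Fix a grey scale $[0,G]$, a cut-off $r^*>0$ and an exponent $1\le p<\infty$. The distance from $(x,y)$ to the subgraph of a non-negative image $g$ is

$$D_g(x,y)=\inf_{x'\in I}\max[\,|x-x'|,\{y-g(x')\}_+].$$

With integrals in place of sums, the metric of Wilson *et al.* (1997) is

$$\Delta_p(g,g')=\left\{\frac1G\int_I\int_0^G|D_g\wedge r^*-D_{g'}\wedge r^*|^p\,dy\,dx\right\}^{1/p}.$$

It satisfies $\Delta_1\le\Delta_p\le\min(r^*,\sup|g-g'|)$.

Put $U_rg(x)=r+\sup_{|x'-x|\le r}g(x')$. Then $D_g(x,y)\le r$ if $y<U_rg(x)$, and $D_g(x,y)\ge r$ if $y>U_rg(x)$. Fubini's theorem gives

$$G\,\Delta_1(g,g')=\int_0^{r^*}\int_I|G\wedge U_rg-G\wedge U_rg'|\,dx\,dr. \tag{8}$$

## 3. Asymptotic behaviour

We say that $f$ *has an edge* if a regular $C^1$-arc divides some disc in $I$ into two parts on which $f$ equals constants $a$ and $b$, with $a<b<G$. Put $\gamma=1$ if the arc is a segment parallel to an axis, and $\gamma=\frac12$ otherwise.

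If the tangent direction is always a multiple of $\pi/4$, it is constant. After shrinking the disc and applying a symmetry of the grid, we may therefore assume the following. The disc is centred on a graph $x_2=\psi(x_1)$, with $f=b$ above the graph and $f=a$ below it. Either $\psi'\equiv0$, or $\psi'\equiv1$, or $\psi'$ lies in a compact subset of $(0,1)$. Write the radius as $10r_0$ and let $\mathcal N$ be the concentric disc of radius $r_0$.

The first lemma shows that the metric detects both overshoot and blur.

*Lemma 3.* Suppose that $f$ has an edge.

(a) If $g(x_0)\ge b+v$ for some $x_0\in\mathcal N$ and $0<v\le1$, then $\Delta_1(g,f)\ge cv$. The same holds with $f_N$ in place of $f$ when $N$ is large.

(b) If $|g(x)-g(x')|\le(|x-x'|+\delta)/h$ for all $x,x'$, where $h\le1$ and $\delta/h$ is sufficiently small, then $\Delta_1(g,f)\ge ch$.

*Proof.* Let $r_1=\min\{r_0,r^*,(G-b)/2\}$. If $|x-x_0|<r_1/2<r<r_1$, then $U_rg(x)\ge b+v+r$, whereas $U_rf(x)$ and $U_rf_N(x)$ are at most $b+r$. Equation (8) gives (a).

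For (b), let $r<r_1$. On each vertical line through $\mathcal N$, $U_rf$ jumps from $a+r$ to $b+r<G$ near the arc. There $G\wedge U_rg$ satisfies the same continuity bound as $g$. It thus varies by at most $(b-a)/2$ on an interval of length $ch$ centred at the jump. On one half of that interval it must differ from $U_rf$ by at least $(b-a)/4$. Apply equation (8) again. $\square$

Let $\Lambda$ be a power of 2 with $\Lambda\asymp(\log n)^{1/10}$, and define

$$B(s,t)=(s/t)^{1+\gamma}+s\delta/t^2+s.$$

At distance $t$ from the edge, $\sigma/t$ measures the largest noise. The quantity $B(s,t)$ bounds the average effect of the incorrect ties that tolerance $ns^2$ permits. The following lemma is proved in Appendix A.

*Lemma 4.* Suppose that $f$ has an edge. With probability tending to 1, the inequality

$$\sup_{\mathcal N}\hat f\ge b+c\sigma/t-CB(s,t)$$

holds simultaneously for all $s\ge\sigma$, all dyadic lengths $t$ with $C\max(s,\delta)\le t\le n^{-1/9}$, and all tie smoothers such that

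(i) the weights have tolerance $ns^2$ at every square of side greater than $t$, and

(ii) either $t\le\Lambda^{1/2}\max(\sigma,\delta)$, or every square of side less than $t$ on which $f$ is constant is tied.

*Theorem 1.* Suppose that $f$ has an edge and $n^{1/4}\le N\le n^2$, and fix $A\ge1$. There is $c>0$ such that, with probability tending to 1,

$$\min\{\Delta_p(\hat f,f),\Delta_p(\hat f,f_N)\}\ge c\min\{1,(N\log n/n)^{1/2}\} \tag{9}$$

for each of the following estimators:

(a) every tie smoother with tolerance $A\log n$ at all squares;

(b) the CRP smoother with any parameters $\mu_l\ge n^{-A}$;

(c) the CRP smoother with marginal likelihood tuning.

*Proof.* By lemmas 1 and 2, it suffices to prove (a). Take $s=A^{1/2}\sigma$, and choose a dyadic $t$ with $K\le t/\max(\sigma,\delta)<2K$ for a large constant $K$. Lemma 4 applies, and

$$B(s,t)\le\{AK^{-1/2}+AK^{-1}+o(1)\}\,\sigma/t.$$

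For large $K$ we obtain $\sup_{\mathcal N}\hat f\ge b+c\min(1,\sigma/\delta)$. Since $\sigma/\delta=(N\log n/n)^{1/2}$, lemma 3, part (a), completes the proof. $\square$

Consider the unsmoothed image, which equals $N/n$ times the count in each pixel. By lemma 1, part (a), its delta distance from $f_N$ is at most $C\min(1,\sigma/\delta)$. Thus these smoothers gain at most a constant factor over the raw counts, and they are inconsistent when $N\ge n/\log n$.

The failure does not depend on false splits in flat regions. If $\mu_l=n^{-A}$ with $A$ large, lemma 1 shows that every square on which $f$ is constant is tied, yet inequality (9) holds.

We now allow arbitrarily small parameters, common to all shifts. The bound is simultaneous, so they may be chosen with knowledge of both the data and $f$.

*Theorem 2.* Suppose that $f$ has an edge and $n\le N\le n^2$. With probability tending to 1, every CRP smoother whose parameters obey constraint (7) satisfies

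$$\Delta_p(\hat f,f)\ge c(\log n/n)^{3/8}.$$

If the edge is parallel to an axis, the bound improves to $c(\log n/n)^{1/3}$.

*Proof.* The stated rate is $\varepsilon=\sigma^{(1+\gamma)/(1+2\gamma)}$. Define $s_l$ by $ns_l^2=3T_l+C_1\log n$. Then $s_l\ge\sigma$, the sequence $s_l$ is non-decreasing, and level $l$ has tolerance $ns_l^2$. For a large constant $K$, call level $l$ *resolved* if

$$h_l\ge Ks_l(s_l/\sigma)^{1/\gamma}.$$

Let $l_0$ be the level with $\sigma/(2\varepsilon)<h_{l_0}\le\sigma/\varepsilon$.

Suppose first that $l_0$ is resolved. Let $l$ be the finest resolved level, and put $t=h_l$ and $s=s_l$. Then $K\max(s,\delta)\le t\le\sigma/\varepsilon\le n^{-1/9}$, and condition (i) of lemma 4 holds.

To check condition (ii), suppose that $t>\Lambda^{1/2}\sigma$. Since level $l+1$ is not resolved, $(s_{l+1}/\sigma)^{1+1/\gamma}>\Lambda^{1/2}/(2K)$. Hence $T_j/\log n\to\infty$ uniformly over $j>l$. Lemma 1 shows that the squares in condition (ii) are tied.

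The definition of a resolved level, together with $\delta\le\sigma$ and $t\le\sigma/\varepsilon$, gives

$$(s/t)^{1+\gamma}\le K^{-\gamma}\sigma/t,\qquad s\delta/t^2\le K^{-1}\sigma/t,\qquad s\le K^{-\gamma/(1+\gamma)}\varepsilon\le K^{-\gamma/(1+\gamma)}\sigma/t .$$

For large $K$, lemma 4 gives an overshoot of at least $c\sigma/t\ge c\varepsilon$. Lemma 3, part (a), proves the theorem in this case.

Suppose next that $l_0$ is not resolved. Then $s_l\ge c\varepsilon$ for all $l\ge l_0$. Let $j$ be the coarsest level with $s_j\ge K'h_j$, where $K'$ is another large constant. Because $\delta\le\sigma=o(\varepsilon)$ and $\varepsilon=o(h_{l_0})$, this level exists and $h_j\ge c\varepsilon$.

At levels $l\ge j$ we have $3T_l\ge K'^2nh_j^2-C_1\log n$ and $V_{\mathcal C_0}\le Cnh_j^2$. For large $K'$ all these squares are tied, so $\hat f_L^\tau=\hat f_j^\tau\{1+O(n^{-4})\}$. At levels $l<j$ we have $s_l\le s_{j-1}<2K'h_j$. Expressions (2) and (6) give

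$$\hat f_j^\tau\le C\prod_{l<j}(1+Ch_j/h_l)\le C.$$

Two points $x$ and $x'$ lie in different squares of level $j$ for a proportion at most $C(|x-x'|+\delta)/h_j$ of the shifts. Consequently $|\hat f(x)-\hat f(x')|\le C(|x-x'|+\delta)/h_j$. Lemma 3, part (b), yields $\Delta_1(\hat f,f)\ge ch_j\ge c\varepsilon$. $\square$

## 4. Attainable rates

The cube root in theorem 2 cannot be improved. The parameters that attain it are much smaller than any power of $1/n$.

*Theorem 3.* Let $f=b$ on the band $y_0\le x_2<y_1$ and $f=a$ elsewhere, where $0<y_0<y_1<1$ and $0<a<b<G$. Let $n\le N\le n^2$ and $\varepsilon=(\log n/n)^{1/3}$. For a sufficiently large constant $K$, take $\mu_l=\exp(-n\varepsilon^2)$ if $h_l\ge K\varepsilon$, and $\mu_l=0$ otherwise. With probability tending to 1, the CRP smoother satisfies

$$\Delta_p(\hat f,f)\le C\varepsilon\quad(1\le p<2),\qquad \Delta_2(\hat f,f)\le C\varepsilon(\log n)^{1/2}.$$

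*Proof.* We work on $\Omega_n$. Put $T=n\varepsilon^2$ and let $k$ be the first level with $\mu_k=0$. Fix $0<r_2<\min(y_0,y_1-y_0,1-y_1)$. Until $K$ is fixed below, constants do not depend on it.

*Step 1: classification of squares.* Squares that are not cut by an edge are tied, as are all squares of level at least $k$. At squares of side greater than $r_2$, inequality (6) gives $|e_l|\le C\varepsilon$.

Any other square has side $h\in[K\varepsilon,r_2]$ and is cut into two rectangles. Let $z$ be the height of the smaller rectangle and $\nu\in\{a,b\}$ the intensity of the larger. Put $\omega_\nu=(2\nu)^{1/2}\varepsilon/(b-a)$.

Let $\mathcal C_1$ be the configuration whose blocks are the two rows of children. It and its refinements satisfy $\Pi_{\mathcal C}\rho=\rho$. For every other configuration, $|\Pi_{\mathcal C}\rho-\rho|\asymp z/h$, so lemma 1 gives

$$(V_{\mathcal C}/n)^{1/2}\ge cz-\sigma. \tag{10}$$

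In particular $V_{\mathcal C_0}\ge2T$ unless $z\le C\varepsilon$. When $z\le C\varepsilon$, each of the following holds up to a factor $1+O(1/K)$:

$$X(Q)=n\nu h^2,\qquad |\rho-\Pi_{\mathcal C_0}\rho|=\frac{(b-a)z}{2\nu h},\qquad V_{\mathcal C_0}=2X(Q)|\bar\rho-\Pi_{\mathcal C_0}\bar\rho|^2 .$$

The last is a Taylor expansion. Since $|\bar\rho-\rho|\le C\sigma/h$ and $\sigma=o(\varepsilon)$, we obtain

$$(V_{\mathcal C_0}/n)^{1/2}=\varepsilon z/\omega_\nu+O(\varepsilon/K). \tag{11}$$

For a large constant $C_2$, call the square *thin* if $z<\omega_\nu-C_2\varepsilon/K$, *thick* if $z>\omega_\nu+C_2\varepsilon/K$, and *borderline* otherwise.

A thin square is tied, by equation (11) and lemma 1. At a thick square, $V_{\mathcal C_0}\ge(1+c/K)T$, and $V_{\mathcal C}\ge cT$ whenever $\Pi_{\mathcal C}\rho\ne\rho$. Inequality (5) with $\mathcal C'=\mathcal C_1$ shows that these incorrect configurations have total weight at most $n^{-5}$. Hence $|e_l|\le C\sigma/h$ there. At a borderline square, $|e_l|\le C(z+\sigma)/h\le C\varepsilon/h$ for any weights.

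*Step 2: pointwise bounds.* Let $x$ be at distance $d$ from the nearer edge and put $H=\max(d,K\varepsilon)$. Let $j$ be the first level at which $Q_j(x)$ is thin, with $j=k$ if there is none. Before level $k$, a cut child of a thin square has the same $z$ and $\nu$, and so is thin. Thus $Q_l(x)$ is tied for all $l\ge j$.

A cut square $Q_l(x)$ with $l<k$ and $h_l\le r_2$ has $h_l\ge H$. It is borderline for a proportion at most $C\varepsilon/(Kh_l)$ of the shifts. For every shift, $\sum_{l<j}|e_l|=O(1/K)$. Averaging equation (2) therefore gives

$$\hat f(x)=E_\tau\bar f\{Q_j(x)\}+O\!\left(\varepsilon+\frac\sigma H+\frac{\varepsilon^2}{KH^2}\right). \tag{12}$$

We always have $\bar f\{Q_j(x)\}\le b$. If $H\le r_2/16$, choose $l$ with $4H\le h_l<8H$ and put $\nu=f(x)$. Consider the shifts for which a horizontal midline of level $l-1$ lies on the far side of the edge from $x$, at a distance between $\omega_\nu/4$ and $\omega_\nu/2$ from the edge. Their proportion is at least $c\varepsilon/H$. For these shifts $Q_l(x)$ is thin and its parent is thick, so $j=l$ and $\bar f\{Q_j(x)\}\le b-c\varepsilon/H$. Hence

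$$E_\tau\bar f\{Q_j(x)\}\le b-c\varepsilon^2/H^2 .$$

Fix $K$ so large that half of this negative term absorbs the last term in equation (12). Since $\sigma^2=\varepsilon^3$, we also have $C\sigma/H\le c\varepsilon^2/(2H^2)+C'\varepsilon$. It follows that

$$\hat f(x)\le b+C\varepsilon. \tag{13}$$

If $H>r_2/16$, this inequality is immediate from equation (12).

If $d\ge K\varepsilon$, then $Q_k(x)$ is not cut, so $\bar f\{Q_j(x)\}=f(x)$ unless $Q_j(x)$ is thin. A thin square $Q_l(x)$ requires $h_l\ge d$ and occurs for a proportion at most $C\varepsilon/h_l$ of the shifts. Its average is within $C\varepsilon/h_l$ of $f(x)$. Summing over $l$ in equation (12) gives

$$|\hat f(x)-f(x)|\le C(\varepsilon+\varepsilon^2/d^2). \tag{14}$$

For $d<K\varepsilon$ this follows from inequality (13).

*Step 3: the metric.* Fix $x$. For any images $g$ and $g'$ and any $\lambda>0$,

$$\lambda\,\mathrm{Leb}\{y:D_{g'}(x,y)>D_g(x,y)+2\lambda\}\le\int_0^\infty\{U_rg(x)-U_{r+\lambda}g'(x)\}_+\,dr. \tag{15}$$

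Indeed, each such $y$ satisfies $U_{r+\lambda}g'(x)\le y\le U_rg(x)$ whenever $D_g<r<D_g+\lambda$.

Let $\lambda$ exceed a large multiple of $\varepsilon$, and let $d_0$ be the distance from $x$ to the band. First take $(g,g')=(\hat f,f)$. The integrand vanishes for $r+\lambda>d_0$, by inequality (13). Otherwise it is at most $C\varepsilon^2/(d_0-r)^2$, by inequality (14).

Next take $(g,g')=(f,\hat f)$. If $r<d_0$, the disc of radius $r+\lambda$ about $x$ contains a point outside the band at distance at least $\min(r+\lambda,r_2/2)$ from the edges. If $r>d_0$, it contains a point of the band at distance at least $\min(r-d_0+\lambda,r_2/2)$ from them. The integrand is then at most $C\varepsilon^2/(r+\lambda)^2$ or $C\varepsilon^2/(r-d_0+\lambda)^2$ respectively.

Both integrals are at most $C\varepsilon^2/\lambda$. Therefore

$$\mathrm{Leb}\{y:|D_{\hat f}-D_f|>2\lambda\}\le C\varepsilon^2/\lambda^2,$$

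and $\Delta_p(\hat f,f)^p\le C\varepsilon^p+C\varepsilon^2\int_\varepsilon^{r^*}\lambda^{p-3}\,d\lambda$. This proves the theorem. $\square$

The slow rates come from the smoother, since the same images can be estimated more accurately by other means.

*Theorem 4.* Let $f=b$ on a set $S$ and $f=a$ on its complement, where $0<a<b$ and both sets have non-empty interior. Suppose that, for some $\theta>0$, every disc of radius $r\le\theta$ centred in $S$ contains a disc of radius $\theta r$ lying in $S$. If $n\le N\le n^2$, the following estimator $\check f$ satisfies $\Delta_p(\check f,f)\le C(\log n/n)^{1/2}$ with probability tending to 1.

Using the unshifted partitions, let $\check a$ and $\check b$ be the smallest and largest values of $X(Q)/(nh^2)$ over the squares of a level with side $h\asymp(\log n)^{-1/5}$. On each square of side $h\in[K\sigma,2K\sigma)$, let $\check f$ be whichever of $\check a$ and $\check b$ is nearer to $X(Q)/(nh^2)$. Here $K$ is any constant that is sufficiently large in terms of $a$ and $b$.

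*Proof.* By Chebyshev's inequality, the probability that some coarse average differs from its mean by more than $\sigma$ is at most $C/(h^4\log n)\to0$. Both regions contain a coarse square, so $\check a$ and $\check b$ are within $\sigma$ of $a$ and $b$.

By lemma 1, part (a), every fine square lying within one region is classified correctly. Thus every point of $S$ is within $C\sigma$ of a point where $\check f=\check b$, and every such point is within $C\sigma$ of $S$. It follows that $\sup|D_{\check f}-D_f|\le C\sigma$. $\square$

Theorem 4 covers bands, polygons and ellipses. Its rate is minimax up to the logarithm. Indeed, the upper levels $b$ and $b+n^{-1/2}$ cannot be distinguished consistently, and for $b<G$ the two images are at distance at least $cn^{-1/2}$ by lemma 3.

## 5. Conclusions

Consistency of the CRP method at fixed resolution does not extend to its translation invariant posterior mean in the delta metric when $n\le N\le n^2$. For a bright band and $p<2$, the possible improvement is determined exactly. Marginal likelihood tuning leaves an error of order 1, and the best monotone tuning gives order $(\log n/n)^{1/3}$. Pooling intensities across the image gives an error of order at most $(\log n/n)^{1/2}$. Since theorem 1 allows arbitrary weights of tolerance $O(\log n)$, another prior on the configurations cannot restore consistency while it keeps that tolerance.

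These results are asymptotic. They use all shifts and an unquantized grey scale that extends above the bright side of the edge. They do not contradict the comparison with platelets at the image sizes simulated by White and Ghosal (2011). We have not determined whether the exponent $\frac38$ is sharp for oblique or curved edges, the exact best rate for $p\ge2$, or the best rate without constraint (7).

## Appendix A: Overshoot at an edge

By lemma 1, there is a constant $C_3$ such that $V_{\mathcal C}\le ns^2$ and $s\ge\sigma$ imply $|\Pi_{\mathcal C}\rho-\rho|\le C_3s/h$ at a square of side $h$. Call a configuration *admissible* if it satisfies the latter inequality. Let $\beta(Q)$ be the largest value of $|\Pi_{\mathcal C}\rho-\rho|$ over admissible configurations. For given $s$ this quantity is not random.

*Lemma 5.* If $x\in\mathcal N$ and $t\ge\max(s,\delta)$, then $\sum_{l:h_l>t}E_\tau\beta\{Q_l(x)\}\le CB(s,t)$.

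*Proof.* The levels with $h_l>r_0$ contribute at most $Cs$. For $h=h_l\le r_0$, we show that $\beta\{Q_l(x)\}>0$ for a proportion at most $C\{(s/h)^\gamma+\delta/h\}$ of the shifts. Multiplying by $C_3s/h$ and summing then proves the lemma. We may assume that $s/h$ is small.

If $\beta(Q)>0$, two children have masses that differ by a non-zero amount not exceeding $Csh$. Put $h'=h/2$. Write these children as $R=[\xi,\xi+h']\times[y,y+h']$ and $R+v$, where $v/h'$ is $(1,0)$, $(0,1)$, $(1,1)$ or $(1,-1)$.

Let $\psi_v(x_1)=\psi(x_1+v_1)-v_2$. By our assumptions on $\psi'$, either $\psi_v=\psi$ and the masses are equal, or $\psi_v-\psi$ has constant sign and modulus at least $ch$. In the second case write $\psi_1<\psi_2$ for the two functions. The difference in mass is $b-a$ times the area of the part of $R$ between their graphs. This area is 0 unless

$$\ell=\min\{\psi_2(\xi+h')-y,\ y+h'-\psi_1(\xi)\}>0.$$

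The vertical sections of that part have length

$$[\min\{h',\ \psi_2-\psi_1,\ \psi_2-y,\ y+h'-\psi_1\}]_+ .$$

The last two entries have sum at least $h'$. One increases to a value at least $\ell$, and the other decreases from a value at least $\ell$. By continuity, both are at least $\min(\ell,h'/2)$ at some point. They are Lipschitz with constant 1, so the area is at least $c\min(\ell,h)^2$. When $\psi$ is constant, the area is at least $ch\min(\ell,h)$.

Hence $\beta(Q)>0$ requires $0<\ell\le Ch(s/h)^\gamma$ for some pair of children. Given the horizontal shift, this confines $y$ to two intervals of that length. Since $y$ is uniform over $h/\delta$ values spaced $\delta$ apart, the claim follows. $\square$

*Proof of lemma 4.* Put $\eta=\sigma/\{t(10b)^{1/2}\}$, which we may assume is at most 1.

*Step 1: finding an excess of photons.* For a point $z=(z_1,\psi(z_1)+4t)$, define

$$\phi(x)=(1-|x-z|/t)_+ .$$

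Let $W$ be the axis-parallel window of side $4\Lambda t$ centred at $z$, and suppose that $W\subset\mathcal N$. The support of $\phi$ is at distance at least $(2\sqrt2-1)t>\sqrt2\,t$ from the edge. Thus $f=b$ on every square of side at most $t$ that meets it. Every square of side at most $\Lambda t$ that meets it lies in $W$.

Call $W$ *hot* if

$$\left|X(R)-n\int_R(1+\eta\phi)f\right|\le C\Lambda tn^{1/2} \tag{16}$$

for all axis-parallel rectangles $R\subset W$. We bound the probability of this event by a standard change of measure.

Suppose first that the intensity is $n(1+\eta\phi)f$. The centred counts in rectangles anchored at a corner of $W$ have independent increments. Doob's inequality in each co-ordinate (Cairoli, 1970) bounds the second moment of their supremum by $16\,\mathrm{var}\{X(W)\}\le Cn\Lambda^2t^2$. Every rectangle is a signed sum of four anchored rectangles. For a suitable $C$ in inequality (16), $W$ is therefore hot with probability at least $\frac12$.

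Under the true intensity, the likelihood ratio of the altered process has second moment $\exp(n\eta^2\int\phi^2f)\le n^{1/10}$. By the Cauchy–Schwarz inequality, the true probability that $W$ is hot is at least $n^{-1/10}/4$.

There are at least $cn^{1/9}/\Lambda$ disjoint windows along the edge, and their photons are independent. The probability that none is hot is at most $\exp(-cn^{1/90}/\Lambda)$. There are $O(\log n)$ values of $t$. Hence, with probability tending to 1, $\Omega_n$ holds and every $t$ has a hot window. The rest of the proof is deterministic and uses such a window.

*Step 2: expansion of the estimate.* Define $k$ by $h_k=\max(t/\Lambda,\delta)$. Consider squares $Q$ of level $l<k$ and side $h$ that meet the support of $\phi$. If $h>t$, inadmissible configurations have total weight at most $n^{-5}$. If $h\le t$, every configuration is admissible and $\beta(Q)=0$.

For $h>\Lambda t$, lemma 1 gives

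$$|e_l|\le C\{\sigma/h+\beta(Q)\}. \tag{17}$$

Call the remaining $O(\log\Lambda)$ levels *central*. At these levels let $\phi_i$ and $\phi_Q$ be the $f$-weighted averages of $\phi$ over $Q^i$ and $Q$. Put $u_i=\phi_i-\phi_Q$ and $\eta_Q=\eta/(1+\eta\phi_Q)\ge\eta/2$. Then

$$|u|\le C\min(h/t,t/h),\qquad F(Q)|u|\le C\int_Q\phi .$$

The children have side at least $t/\Lambda$. The relative error in inequality (16), even after 1 is added to the count, is thus $O\{\Lambda^3/(tn^{1/2})\}=O(\eta\Lambda^{-2})$. This gives $\tilde\rho_i-\rho_i=\eta_Q\rho_iu_i+O(\eta\Lambda^{-2})$. Writing $\rho u$ for the co-ordinatewise product, we obtain from equation (1)

$$\hat\rho-\rho=\eta_Q\sum_{\mathcal C\ \mathrm{admissible}}w_{\mathcal C}\Pi_{\mathcal C}(\rho u)+O\{\beta(Q)+\eta\Lambda^{-2}\}. \tag{18}$$

Expressions (17) and (18) imply that $\sum_{l<k}|e_l|\le Cs/t$, which we may assume is at most $\frac12$. Hence $\hat f_k^\tau\le C$ on the squares of level $k$ that meet the support of $\phi$. On that support, equation (2) becomes

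$$\hat f_k^\tau(x)=b+b\sum_{l\ \mathrm{central}}e_l(x)+O\Big[\frac\eta\Lambda+\sigma+\frac{s^2}{t^2}+\sum_{l:h_l>\Lambda t}\beta\{Q_l(x)\}\Big]. \tag{19}$$

*Step 3: the contributions cannot cancel.* At a central square,

$$b\int_Q\phi\,e_l=F(Q)\sum_i\phi_i(\hat\rho_i-\rho_i)=F(Q)\langle u,\hat\rho-\rho\rangle .$$

For admissible $\mathcal C$, replacing $\rho$ by $\Pi_{\mathcal C}\rho$ gives

$$\langle u,\Pi_{\mathcal C}(\rho u)\rangle=q_{\mathcal C}+O\{\beta(Q)|u|^2\},\qquad q_{\mathcal C}=\sum_{J\in\mathcal C}\Big(\sum_{i\in J}\rho_i\Big)\bar u_J^2\ge0,$$

where $\bar u_J$ is the mean of $u$ over the block $J$. By equation (18),

$$b\int_Q\phi\,e_l\ge\frac\eta2F(Q)\sum_{\mathcal C\ \mathrm{admissible}}w_{\mathcal C}q_{\mathcal C}-C\{\beta(Q)+\eta\Lambda^{-2}\}\int_Q\phi . \tag{20}$$

The leading term is non-negative for every square, every shift and every choice of weights.

For a proportion $128^{-2}$ of the shifts, a square $Q$ of side $128t$ has its centre in $z+[2t,3t)^2$. This square belongs to a central level, and its lower left child contains the support of $\phi$. Its centre lies between $3t$ and $7t$ above the graph of $\psi$. As $\psi$ is non-decreasing, $f=b$ on the upper left child and $f=a$ on at least $57/64$ of the lower right child. Thus $|\Pi_{\mathcal C_0}\rho-\rho|\ge c$, and $\mathcal C_0$ is inadmissible once $t/s$ exceeds a large constant.

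Every other configuration has a block that excludes the lower left child. On that block $\bar u_J=-\phi_Q\le-c$, so $q_{\mathcal C}\ge c$. For these shifts the leading term in inequality (20) is at least $c\eta t^2$.

Now multiply equation (19) by $\phi$, integrate and average over shifts. We have $\int\phi=\pi t^2/3$ and $\sigma+s^2/t^2\le B(s,t)$. Inequality (20) and lemma 5 give

$$E_\tau\int\phi\hat f_k^\tau\ge\{b+c\eta-o(\eta)-CB(s,t)\}\int\phi, \tag{21}$$

uniformly in $s$, $t$ and the weights.

*Step 4: the remaining levels.* If $h_k=\delta$, then $k=L$ and there are none. Otherwise $h_k=t/\Lambda>\delta$, and we use condition (ii).

Its first alternative now implies that $t\le\Lambda^{1/2}\sigma$, so $\eta\ge c\Lambda^{-1/2}$. The non-negative functions $\hat f_L^\tau$ and $\hat f_k^\tau$ have equal mass on each square of level $k$, and $\phi$ varies by at most $\sqrt2/\Lambda$ on such a square. The squares that meet the support of $\phi$ have total estimated mass at most $Ct^2$. Hence

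$$\left|\int\phi(\hat f_L^\tau-\hat f_k^\tau)\right|\le Ct^2/\Lambda=o(\eta t^2).$$

Under the second alternative, these squares and their descendants are tied. Then $\hat f_L^\tau=\hat f_k^\tau\{1+O(n^{-4})\}$ on them, and the difference is again $o(\eta t^2)$.

Thus inequality (21) holds with $\int\phi\hat f$ on the left-hand side. Since $\phi$ is non-negative and supported in $\mathcal N$, the lemma follows. $\square$

## References

Arias-Castro, E. and Donoho, D. L. (2009) Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.*, **37**, 1172–1206.

Baddeley, A. J. (1992) Errors in binary images and an $L^p$ version of the Hausdorff metric. *Nieuw Arch. Wisk.*, **10**, 157–183.

Cairoli, R. (1970) Une inégalité pour martingales à indices multiples et ses applications. *Lect. Notes Math.*, **124**, 1–27.

Coifman, R. R. and Donoho, D. L. (1995) Translation-invariant de-noising. In *Wavelets and Statistics* (eds A. Antoniadis and G. Oppenheim), pp. 125–150. New York: Springer.

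Deledalle, C.-A., Duval, V. and Salmon, J. (2012) Non-local methods with shape-adaptive patches (NLM-SAP). *J. Math. Imgng Visn*, **43**, 103–120.

Haltmeier, M. and Munk, A. (2014) Extreme value analysis of empirical frame coefficients and implications for denoising by soft-thresholding. *Appl. Computnl Harm. Anal.*, **36**, 434–460.

Kolaczyk, E. D. (1999) Bayesian multiscale models for Poisson processes. *J. Am. Statist. Ass.*, **94**, 920–933.

Kolaczyk, E. D. and Nowak, R. D. (2004) Multiscale likelihood analysis and complexity penalized estimation. *Ann. Statist.*, **32**, 500–527.

Korostelev, A. P. and Tsybakov, A. B. (1993) *Minimax Theory of Image Reconstruction*. New York: Springer.

Maleki, A., Narayan, M. and Baraniuk, R. G. (2012) Suboptimality of nonlocal means for images with sharp edges. *Appl. Computnl Harm. Anal.*, **33**, 370–387.

White, J. T. and Ghosal, S. (2011) Bayesian smoothing of photon-limited images with applications in astronomy. *J. R. Statist. Soc.* B, **73**, 579–599.

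Wilson, D. L., Baddeley, A. J. and Owens, R. A. (1997) A new metric for grey-scale image comparison. *Int. J. Comput. Visn*, **24**, 5–17.
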